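# Why Is Diversity Rewarded? A Proof by One Exchange

Claude

*Autonomous unpublished manuscript*

$$
\begin{array}{c|cc}
 & \text{task } p & \text{task } q\\ \hline
\text{agent }1 & c_p & c_q\\
\text{agent }2 & c_p & c_q
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{c|cc}
 & \text{task } p & \text{task } q\\ \hline
\text{agent }1 & c_p+\varepsilon & c_q-\varepsilon\\
\text{agent }2 & c_p-\varepsilon & c_q+\varepsilon
\end{array}
$$

**Figure 1:** Two agents trade effort on two tasks, and nothing else moves. Budgets and task totals are preserved, while the work on both tasks becomes less evenly shared.

## Abstract

Agents with identical abilities can do better by dividing their work than by copying one another. Amir, Bettini and Prorok (2026) made this precise for cooperative task allocation. They showed that if task scores are strictly Schur-convex and the team reward is strictly increasing in each score, then a heterogeneous team beats the best homogeneous one, except possibly when every homogeneous optimum works on a single task. Their proof rebuilds the whole allocation by rounding task totals and packing the remainders into agents' budgets. We prove the same theorem, under the same hypotheses, by changing four entries of the allocation matrix. The proof uses only the definitions. A variant also covers the minimum-of-maxima reward, which lies outside the original theorem.

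## 1 Introduction

When every member of a team divides its time in the same way, every task is shared evenly. A reward that favors concentrated work should therefore leave room for improvement. Amir, Bettini and Prorok (2026) measure that room by the *heterogeneity gain* $\Delta R$, and their main theorem (Theorem 3.1, numbered the same here) gives a curvature condition under which it is positive. We ask: how much of a homogeneous allocation must be changed to prove this?

**Theoretical Insights.** Two agents and two tasks are enough, whatever the size of the team. If the common allocation uses two tasks, one agent can move a little effort from the first to the second while another agent does the reverse (Figure 1). Both agents stay within budget. Because they started out equal, the trade makes *both* tasks less evenly shared, so both scores rise. Appendix A.1 gives the complete proof.

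**What Becomes Simpler.** The earlier proof splits each task's total effort into integer and fractional parts, and assigns full-time agents to the integer parts. It then fills the remaining agents sequentially, carrying overflow from each to the next. One must check that this procedure uses exactly the available agents, that its output is feasible, and that the output differs from the input. The exchange removes the rounding, the sequential procedure and the separate argument that something has changed. Feasibility and strictness can be read from four entries. Appendix B compares the two approaches on an example.

### 1.1 Related Works

**Behavioral Diversity in Multi-Agent Learning.** The model and Theorems 3.1–3.3 are due to Amir et al. (2026). Their Appendix G.1 is the only earlier proof of Theorem 3.1 that we know of. We keep their strategy of fixing task totals and comparing with constant columns by majorization. Our contribution is to replace their construction of the better allocation.

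**Division of Labor.** Reassigning work between team members is an old way to argue for specialization. Becker (1981) studies the household case, and Pollak (2013) examines the assumptions it needs. Closest in spirit to our proof are Rueffler, Hermisson and Wagner (2012), who consider identical biological modules serving two tasks. They use second derivatives to test whether the best undifferentiated design improves when the modules move in opposite directions. We use the same direction of change, but take a finite step and need no smoothness.

**Transfers and Interchanges.** Within one task, our move reverses an equalizing transfer in the sense of Dalton (1920), a basic operation in majorization theory (Marshall, Olkin and Arnold, 2011). Changing a $2\times2$ submatrix while preserving row and column sums is also classical, as in the interchanges of Ryser (1957). Neither device is ours, and we need no theorem from these works.

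## 2 Problem Setting

We work in the model of Amir et al. (2026). An *allocation* of $N$ agents to $M$ tasks is a non-negative real $N\times M$ matrix $\mathbf A=[r_{ij}]$ with row sums at most $1$. Its column $\mathbf a_j$ lists the efforts spent on task $j$. The team earns

$$
R(\mathbf A)=U\bigl(T_1(\mathbf a_1),\dots,T_M(\mathbf a_M)\bigr),
$$

where the *inner aggregators* $T_j:\mathbb R^N\to\mathbb R$ and the *outer aggregator* $U:\mathbb R^M\to\mathbb R$ are symmetric and non-decreasing in each coordinate. We call $T_j(\mathbf a_j)$ the *score* of task $j$.

**Homogeneous and Heterogeneous Allocations.** An allocation is *homogeneous* if all its rows equal one vector $\mathbf c$. Write $R_{\mathrm{hom}}$ for the maximum reward over homogeneous allocations and $R_{\mathrm{het}}$ for the maximum over all allocations. As in the original model, these maxima are taken to exist. The heterogeneity gain is

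$$
\Delta R=R_{\mathrm{het}}-R_{\mathrm{hom}}\ge 0 .
$$

**Admissible and Trivial Allocations.** An allocation is *admissible* if every row sums to exactly $1$. Spending leftover budget cannot lower the reward, so both maxima are attained by admissible allocations. An allocation is *trivial* if all agents put effort $1$ into the same task.

## 3 Analysis

We recall two standard notions and then state the results. The proofs are in Appendix A.

**Definition 3.1 (Majorization).** For $x,y\in\mathbb R^n$, write $x\succ y$ if, for each $k=1,\dots,n$, the sum of the $k$ largest entries of $x$ is at least the corresponding sum for $y$, with equality at $k=n$.

**Definition 3.2 (Schur-Convexity).** A symmetric function $f$ is *Schur-convex* if $x\succ y$ implies $f(x)\ge f(y)$. It is *strictly* Schur-convex if, in addition, $f(x)>f(y)$ whenever $x\succ y$ and $x$ is not a permutation of $y$. It is *Schur-concave* if $-f$ is Schur-convex.

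The main theorem says that a strict preference for uneven effort makes diversity pay.

**Theorem 3.1 (Gain from Schur-Convex Scores; Amir et al.).** *Suppose that $N,M\ge2$, that every $T_j$ is strictly Schur-convex, and that $U$ is strictly increasing in each coordinate. If some admissible optimal homogeneous allocation is non-trivial, then $\Delta R>0$.*

The exchange proves more: **every** non-trivial admissible homogeneous allocation can be strictly improved by an arbitrarily small change to four entries. No such allocation is even a local maximum of $R$.

Two companion results describe when the gain vanishes. Their original proofs are already short, and we include those arguments only for completeness.

**Theorem 3.2 (No Gain from Schur-Concave Scores; Amir et al.).** *If every $T_j$ is Schur-concave, then $\Delta R=0$.*

**Theorem 3.3 (No Gain under a Fixed Total Score; Amir et al.).** *Suppose that $T_j(\mathbf 0)=0$ for all $j$, and that the scores of every admissible allocation are non-negative and sum to the same constant $C$. If $U$ is Schur-convex, then $\Delta R=0$.*

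**Weaker Forms of Strictness.** Theorem 3.1 does not apply to $U=\min$, which is not strictly increasing in each coordinate. Nor does it apply to $T_j=\max$ when $N\ge3$, since this function is not strictly Schur-convex. Letting the two agents trade on all tasks at once handles both. Say that $T$ *rewards a split* if

$$
T(x+\delta,\;x-\delta,\;x,\dots,x)>T(x,\dots,x)\qquad\text{whenever }0<|\delta|\le x .
$$

Strictly Schur-convex functions have this property, by the calculation in Appendix A.1, and so does $\max$.

**Proposition 3.4 (Gain from Trading on All Tasks).** *Suppose that $N,M\ge2$, that every $T_j$ rewards a split, and that $U$ strictly increases whenever all its arguments strictly increase. If some admissible optimal homogeneous allocation puts positive effort into every task, then $\Delta R>0$.*

For $T_j=\max$, a homogeneous allocation has score vector $\mathbf c$. The row $(1/M,\dots,1/M)$ is therefore a homogeneous optimum for both $U=\min$ and $U=\mathrm{mean}$. Hence both rewards have positive gain for all $N,M\ge2$, even when tasks outnumber agents.

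## 4 Discussion

The positive gain in Theorem 3.1 is already visible in a single pair of agents. The rest of the team can keep its behavior, and the pair need only differ slightly. The proof certifies the sign of $\Delta R$ and does not compute its size. Like the original theorem, it concerns continuous effort allocations, and it makes no claim that a learning algorithm will find the improvement.

## A Formal Analysis

### A.1 Proof of Theorem 3.1

Let $\mathbf A$ be a non-trivial admissible homogeneous allocation. Its common row has two positive entries $c_p,c_q$ with $p\ne q$. Choose $0<\varepsilon\le\min\{c_p,c_q\}$. Let agent 1 move effort $\varepsilon$ from task $q$ to task $p$, and let agent 2 move effort $\varepsilon$ from $p$ to $q$. The resulting matrix $\mathbf A'$ is non-negative and has the same row sums, so it is admissible.

For $j\in\{p,q\}$, the $k$ largest entries of the new column $\mathbf a'_j$ sum to $kc_j+\varepsilon$ if $1\le k<N$, and to $Nc_j$ if $k=N$. Thus $\mathbf a'_j$ majorizes $\mathbf a_j=(c_j,\dots,c_j)$ and is not a permutation of it, so $T_j(\mathbf a'_j)>T_j(\mathbf a_j)$. The other scores are unchanged and $U$ is strictly increasing in each coordinate, so $R(\mathbf A')>R(\mathbf A)$. Taking $\mathbf A$ to be the homogeneous optimum in the hypothesis gives

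$$
R_{\mathrm{het}}\ge R(\mathbf A')>R(\mathbf A)=R_{\mathrm{hom}}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.2

This argument is that of Amir et al. Given any allocation, replace every row by the average row, obtaining a homogeneous allocation with the same column sums. The $k$ largest entries of a column sum to at least $k$ times its mean, so each old column majorizes the new one. By Schur-concavity no score decreases, and hence neither does the reward. Thus $R_{\mathrm{hom}}\ge R_{\mathrm{het}}$. $\blacksquare$

### A.3 Proof of Theorem 3.3

This argument is also that of Amir et al. The trivial allocation on task 1 has score vector $(C,0,\dots,0)$, which majorizes every non-negative vector with sum $C$. Since $U$ is Schur-convex, this homogeneous allocation is optimal among all admissible allocations. $\blacksquare$

### A.4 Proof of Proposition 3.4

Let $\mathbf c$ be the common row of the given optimum, and set

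$$
\mathbf v=\frac{\min_j c_j}{M-1}\,(M-1,-1,\dots,-1).
$$

Then $\sum_j v_j=0$ and $0<|v_j|\le c_j$ for every $j$. Replacing the first two rows by $\mathbf c+\mathbf v$ and $\mathbf c-\mathbf v$ therefore gives an admissible allocation. Each $T_j$ rewards a split, so every score strictly increases. The reward then exceeds $R_{\mathrm{hom}}$. $\blacksquare$

## B Comparison with the Packing Construction

Take $N=2$, $M=3$ and $\mathbf c=(1/3,1/3,1/3)$. The procedure of Amir et al. and the trade in Appendix A.4 give, respectively,

$$
\begin{pmatrix}2/3&1/3&0\\0&1/3&2/3\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}2/3&1/6&1/6\\0&1/2&1/2\end{pmatrix}.
$$

**Strictness.** To show that packing changes the allocation, the earlier proof asserts that some packed entry equals $1$. The first matrix shows that this can fail. The step is easily repaired: when no full-time agent is assigned, the first two packed agents share at most one task, whereas they originally shared at least two. The exchange proof needs no such step.

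**Scope.** Packing leaves the middle column constant. With $U=\min$ and $T_j=\max$, its reward is therefore still $R_{\mathrm{hom}}=1/3$. The trade changes every column and earns $1/2$.
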